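\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tH}{\tilde H}
\newcommand{\RF}{R_{\mathrm{RF}}}
\newcommand{\LC}{R_{\mathrm{LC}}}
\newcommand{\WX}{R_{\mathrm{WX}}}

\title{Partial Decode-and-Forward With General Decoding Sets for Half-Duplex Multiple Relay Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We derive a single-letter achievable rate for discrete memoryless half-duplex networks with $N$ relays and random schedules. It contains the multilevel partial decode-and-forward rate of Rost and Fettweis, as well as the later rates of Lee and Chung and of Wu and Xie. On a family of two-relay networks these three rates stay below $1.6$ bits, while the new rate is unbounded. With a new converse, the rate also gives the capacity of a class of tree networks. In this class the destination senses all relay states, and neither the optimal input of a link nor its posterior at the receiver depends on those states. The three earlier rates can miss this capacity by more than $N/16$ bits.
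\end{abstract}

\section{Introduction}
A wireless relay is usually unable to listen while it transmits. A protocol must therefore decide when each relay does which, besides deciding what it decodes and what it compresses \cite{CE}. Kramer \cite{Kramer} observed that this schedule can itself carry information. Rost and Fettweis \cite[Theorem 1]{RF} combined the idea with the regular encoding of \cite{XK} and obtained a partial decode-and-forward rate for $N$ relays. Their relays cooperate coherently, but each of them must decode everything that its predecessors decode.

Later work proceeded along two lines. Noisy network coding \cite{NNC} and distributed decode-and-forward \cite{DDF} need no ordering of the relays. Lee and Chung \cite{LC} unified them, in a rate which charges for any correlation between relay codewords. Wu and Xie \cite{WX}, and similarly Hou and Kramer \cite{HK}, keep the multilevel structure and let compressing relays assist the decoding ones. There, however, a relay decodes the whole message or nothing. The rates of \cite{LC} and \cite{WX} are the most general explicit rates for arbitrary topologies that we know. Other decoding patterns and particular networks are treated in \cite{RY,GA,TV,MH,BK}. The theorem of \cite{Unified} covers random coding on networks unfolded in time, with a description that grows with the number of blocks. We make no comparison with these works or with amplify-and-forward.

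Exact results for random schedules include noise-free cascades, and trees in which one message is sent to all leaves \cite{LHK,KL}. Multicast over a class of noisy trees is solved in \cite{Tree}. Our tree problem is different: the branches carry different information to one destination and may interfere with each other.

Section \ref{sec:model} fixes the model. Section \ref{sec:df} presents the protocol and shows that it contains \cite[Theorem 1]{RF}, \cite[Theorem 1]{LC} for one destination, and \cite[Theorem 2.2]{WX}. The proof uses the random binning method of Yassaee, Aref and Gohari \cite{OSRB} (see also \cite{Mura}) and a submodularity argument in the manner of \cite{ADT}. Section \ref{sec:two} shows an unbounded gain with two relays. Section \ref{sec:tree} determines the capacity of the tree networks.

\section{Network model, nomenclature and definitions}\label{sec:model}
Alphabets are finite and logarithms are binary. We write $[a;b]=\{a,\dots,b\}$ and $X_{\cS}=(X_k)_{k\in\cS}$. The source is node $0$, the relays are $[1;N]$, and the destination is $d=N+1$. Node $l\le N$ has a state $M_l\in\{L,T\}$, listen or transmit, which we count as part of its input $X_l$. A listening node has only one input, and a transmitting relay observes a constant. The channel is $p(y_{[1;N+1]}|x_{[0;N]})$.

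\begin{definition}
A code consists of a source encoder, relay maps from past outputs to the next input, and a decoder at $d$. A rate is achievable if codes of that rate exist with vanishing maximal error probability. The capacity $C$ is the supremum of the achievable rates.
\end{definition}

Our relay maps act block by block, as in \cite{RF}. All pdfs may depend on a time-sharing variable $Q$ known to every node. Single-letter entropies are always conditioned on $Q$, which we display only in Section \ref{sec:cap}. The schedule is fixed if the states are functions of $Q$.

A \emph{hash} is a uniformly random map to bit strings of a given length, chosen independently of everything else. We need two standard facts.

\begin{lemma}\label{lem:hash}
Let $(A^n,G^n)$ be i.i.d.\ and independent of $\Omega$. Let $F$ be a function of $(A^n,G^n,\Omega)$ with at most $2^{nr'}$ values, and let $g$ be a hash with $\lfloor nr\rfloor$ bits. If $r+r'<H(A|G)$, then $g(A^n,G^n)$ is uniform and independent of $(G^n,F,\Omega,g)$, up to a total variation distance that vanishes with $n$.
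\end{lemma}
\begin{IEEEproof}
Let $3\gamma=H(A|G)-r-r'$. With probability tending to one, $p(A^n|G^n)\le2^{-n(H(A|G)-\gamma)}$ and $p(F|G^n,\Omega)\ge2^{-n(r'+\gamma)}$. Then $p(A^n|G^n,F,\Omega)\le2^{-n(r+\gamma)}$. By the leftover hash lemma \cite{HILL}, these outcomes contribute at most $2^{-n\gamma/2}$ to the distance.
\end{IEEEproof}

\begin{lemma}[Lov\'asz \cite{Lovasz}]\label{lem:lov}
If $f$ is submodular on a finite set and $\cP$ is a random subset with $x_e=\Pr\{e\in\cP\}$, then
\[
\mathbb{E}f(\cP)\ge\int_0^1f(\{e:x_e>u\})\,du .
\]
\end{lemma}

\section{Decode-and-forward protocols}\label{sec:df}
\subsection{Partial decode-and-forward with general decoding sets}
Every transmission block has one sequence for each auxiliary variable $Z_a$, and each variable has a level $\lambda(a)$. \emph{Packet} $t$ collects, for all $a$, the sequence of $Z_a$ in block $t+\lambda(a)$. In place of codebooks we use \emph{checks}: hashes of certain parts of a packet must take values that all nodes know.

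Relay $l$ processes packet $t$ just before block $t+\lambda_l$. It decodes one part of the packet and may add a part of its own. The checks let it infer sequences of future blocks from its past outputs, so that it can send them coherently with other nodes. A relay may also quantize its output within a block, which helps every decoder in the network.

\begin{definition}\label{def:prot}
A protocol consists of
\begin{itemize}
\item disjoint finite sets $\cA_0,\dots,\cA_N$ with union $\cA$, where node $l$ generates $Z_{\cA_l}$;
\item levels $\lambda(a)\in[0;D]$ for $a\in\cA$ and $\lambda_l\in[0;D]$ for the relays;
\item for each relay $l$, a decoding set $\cD_l\subseteq\cA_0\cup\bigcup_{k\ge1:\,\lambda_k<\lambda_l}\cA_k$;
\item a family of nonempty check sets $\cC\subseteq\cA_0$ with rates $\rho_{\cC}\ge0$;
\item a joint pdf of the form (\ref{eq:pdf}) below, in which $X_0$ is a function of $Z_{\cA_0}$.
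\end{itemize}
\end{definition}

Let $\cS^j$ be the part of $\cS\subseteq\cA$ at level $j$. Among the variables $Z_{\cA_l\cup\cD_l}$, let $K_l^*$ be those of level at least $\lambda_l$. Let $K_l^j$ be those of level above $j$, together with $(X_l,Y_l)$ if $j<\lambda_l$. Thus $K_l^*$ is what relay $l$ knows before a block starts, and $K_l^j$ is what it knows about a block when it decodes level $j$. The pdf is
\begin{equation}\label{eq:pdf}
p(z_{\cA_0})\,p(y_{[1;N+1]}|x_{[0;N]})\prod_{l=1}^N\Bigl[p(x_l|k_l^*)\,p(\hat y_l|k_l^*,x_l,y_l)\prod_{j=0}^Dp\bigl(z_{\cA_l^j}\big|z_{\cD_l^j},k_l^j\bigr)\Bigr].
\end{equation}
It is well defined: draw the $Z_{\cA_l^j}$ in increasing order of $\lambda_l-j$, and use the channel between the values $0$ and $1$.

Every nonempty $\cA_l$ with $l\ge1$ also counts as a check set. Put
\begin{equation}\label{eq:rates}
\rho_{\cA_l}=\sum_jH\bigl(Z_{\cA_l^j}\big|Z_{\cD_l^j},K_l^j\bigr),\qquad
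\sigma_l=H(X_l|K_l^*)+H(\hat Y_l|K_l^*,X_l,Y_l).
\end{equation}
Let $\rho(\cS)$ be the total rate of the check sets contained in $\cS$. With $J_l=(X_l,\hat Y_l)$ and $\sigma(\Gamma)=\sum_{l\in\Gamma}\sigma_l$, define
\begin{equation}\label{eq:eff}
\tH(A)=\min_{\Gamma\subseteq[1;N]}\bigl[H(A,J_\Gamma)-\sigma(\Gamma)\bigr],\qquad
\tH(A|G)=\tH(A,G)-\tH(G)\ge0 .
\end{equation}
If all $\sigma_l$ vanish, then $\tH=H$. Also, $\tH(A)=H(A)$ if $A$ consists of variables $Z_a$ drawn before the channel use, because then $H(J_\Gamma|A)\ge\sigma(\Gamma)$.

\begin{theorem}\label{thm:main}
Suppose that a protocol satisfies
\begin{equation}\label{eq:dec}
\sum_j\tH\bigl(Z_{\cS^j}\big|Z_{\cD_l^j\setminus\cS},K_l^j\bigr)<\rho(\cD_l)-\rho(\cD_l\setminus\cS)
\end{equation}
for every relay $l$ and every nonempty $\cS\subseteq\cD_l$. Then $C\ge R$, where
\begin{equation}\label{eq:R}
R=H(Z_{\cA_0})-\rho(\cA_0)-\Delta,\qquad
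\Delta=\max_{\cP\subseteq\cA}\bigl[\tH(Z_{\cA}|Z_{\cP},Y_d)-\rho(\cA)+\rho(\cP)\bigr].
\end{equation}
\end{theorem}

\begin{IEEEproof}
Assume $R>0$. We analyze an i.i.d.\ experiment in which all check values are revealed, and then show that the network can imitate it.

\emph{The experiment.} A block has $\mu$ sub-blocks of length $n$. In the blocks $[1-D;B+D]$ draw all variables i.i.d.\ from (\ref{eq:pdf}). Only the blocks $[1;B]$ will be transmitted. Fix $\epsilon>0$ and apply independent hashes of two kinds.
\begin{itemize}
\item For each packet $t\in[1-D;B]$ and check set $\cC$, a \emph{packet check} maps the $\cC$-part of the packet to $\lfloor n\mu(\rho_{\cC}-\epsilon)^+\rfloor$ bits.
\item For each block, relay $l$ and $i<\mu$, a \emph{short check} maps $J_l$ in sub-block $i$, together with $X_l$ in sub-block $i+1$, to $\lfloor n(\sigma_l-\epsilon)^+\rfloor$ bits.
\end{itemize}
A candidate passes a check if it reproduces the true value. With a wrong argument it passes a $k$-bit check with probability $2^{-k}$, independently over the checks. Choose the typicality parameter \cite{EK} so that conditional typical sets have at most $2^{n(H(\cdot|\cdot)+\epsilon)}$ elements. The true sequences are typical in all sub-blocks with probability tending to one, and we count candidates on this event. We write $\eta$ for any term of order $\epsilon+1/\mu+1/B$, and let $n\to\infty$ first.

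\emph{Decoding at relay $l$.} Suppose that the relay has the true $K_l^j$ of block $t+j$ for all $j$. Let $\cH_j$ attain the minimum in $\tH(Z_{\cD_l^j},K_l^j)$, with $\cH_j=\emptyset$ for $j\ge\lambda_l$. The relay accepts a candidate for the $\cD_l$-part of packet $t$ if it passes the packet checks inside $\cD_l$ and has a witness at every level $j$. A witness is a sequence $J_{\cH_j}$ for block $t+j$ that passes the short checks of $\cH_j$ and is jointly typical, in every sub-block, with $K_l^j$ and the level-$j$ part of the candidate. The true candidate is accepted.

Consider the candidates that are wrong exactly on $\cS\ne\emptyset$. Count them together with their witnesses at the levels where $\cS^j\ne\emptyset$. Take a sub-block at such a level in which the witness is right exactly on $\Gamma\subseteq\cH_j$. The exponent of the number of typical choices, less the rate of the short checks of $\cH_j\setminus\Gamma$, is up to $O(\epsilon)$ at most
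\[
\bigl[H(Z_{\cD_l^j},K_l^j,J_{\cH_j})-\sigma(\cH_j)\bigr]-\bigl[H(Z_{\cD_l^j\setminus\cS},K_l^j,J_\Gamma)-\sigma(\Gamma)\bigr]
\le\tH\bigl(Z_{\cS^j}\big|Z_{\cD_l^j\setminus\cS},K_l^j\bigr).
\]
Only the last sub-block lacks short checks, and the number of patterns $\Gamma$ does not depend on $n$. The packet checks with wrong arguments have total rate $\rho(\cD_l)-\rho(\cD_l\setminus\cS)-O(\epsilon)$. The expected number of these candidates that are accepted is therefore at most $2^{-n\mu(\delta-\eta)}$, where $\delta>0$ is the slack in (\ref{eq:dec}). It vanishes if $\eta$ is small.

\emph{A list at the destination.} Let $\cH$ attain the minimum in $\tH(Z_{\cA},Y_d)$. The destination lists all sequences $(Z_{\cA},J_{\cH})$ on the blocks $[1;B]$ that are jointly typical with $Y_d$ in every sub-block, pass the short checks of $\cH$, and pass the checks of the packets $[1;B-D]$.

For a candidate, let $\cP_b\subseteq\cA$ be the variables that are right throughout block $b$, and let $\Gamma_{b,i}\subseteq\cH$ be the relays whose $J_l$ is right in sub-block $i$ of that block. Fix this pattern. For uniform $(b,i)$ put $x_a=\Pr\{a\in\cP_b\}$ and $x_l=\Pr\{l\in\Gamma_{b,i}\}$. Let $\cP(u)=\{a:x_a>u\}$ and $\Gamma(u)=\{l:x_l>u\}$. Entropy is submodular. By Lemma \ref{lem:lov}, the number of typical candidates with this pattern has exponent, normalized by $n\mu B$, at most
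\[
H(Z_{\cA},J_{\cH},Y_d)-\int_0^1H(Z_{\cP(u)},J_{\Gamma(u)},Y_d)\,du+\epsilon .
\]
Check $\cC$ has a wrong argument in at least $B-D-B\min_{a\in\cC}x_a$ packets, and $\min_{a\in\cC}x_a$ is the measure of $\{u:\cC\subseteq\cP(u)\}$. At least $B(\mu-1)-B\mu x_l$ short checks of relay $l\in\cH$ have a wrong argument. The expected number of survivors thus has normalized exponent at most
\[
\int_0^1\Bigl\{\tH(Z_{\cA},Y_d)-\bigl[H(Z_{\cP(u)},J_{\Gamma(u)},Y_d)-\sigma(\Gamma(u))\bigr]-\rho(\cA)+\rho(\cP(u))\Bigr\}du+\eta\le\Delta+\eta .
\]
Summing over the patterns, the expected list size is at most $2^{n\mu B(\Delta+\eta)}$.

\emph{The message.} Let $Z^\circ$ consist of the source's variables in the blocks $[D+1;B]$. Let $F^\circ$ be a hash of $Z^\circ$ whose normalized length exceeds the last exponent by $\epsilon$. The list and $F^\circ$ determine $Z^\circ$ with probability tending to one.

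Let the boundary data $O$ consist of the source's variables in all other blocks, all inputs, outputs and quantizations in the blocks $b\le0$, and the $\cA_l$-part of the packets $t\le-\lambda_l$ for each relay $l$. These data lie outside the blocks $[D+1;B]$ and are independent of $Z^\circ$. The values $F$ of the source's packet checks are computed from $(Z^\circ,O)$ and have at most $n\mu(B+D)\rho(\cA_0)$ bits, while $Z^\circ$ has entropy $n\mu(B-D)H(Z_{\cA_0})$. By Lemma \ref{lem:hash}, a further hash $W$ of $Z^\circ$ with $n\mu B(R-\eta)$ bits is asymptotically uniform and independent of $(O,F,F^\circ)$ and of all hash functions. The destination recovers $W$ from $Z^\circ$.

\emph{Imitating the experiment.} With every variable, $O$ contains those on which it depends in (\ref{eq:pdf}). The experiment can therefore be generated causally. First draw $(O,Z^\circ)$. Then do the following for $b=1,\dots,B$.
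\begin{enumerate}
\item Each relay $l$ draws its part of packet $b-\lambda_l$, given $Z_{\cD_l^j}$ and $K_l^j$ for all $j$.
\item Each relay draws $X_l$ for the first sub-block of block $b$. After sub-block $i<\mu$ it draws $\hat Y_l$ for that sub-block and $X_l$ for the next.
\end{enumerate}
The conditioning variables exist in time, because relay $l$ decodes only from relays of smaller level. Every check used by a decoder is computed from $(O,Z^\circ)$ or belongs to one of these draws.

Now reverse the draws. Choose $(O,F,F^\circ)$ and the hash functions from their joint marginal, choose $W$ uniformly and independently, and let the source draw $Z^\circ$ conditionally on all of them. For each relay draw that has a check, choose the check value uniformly and let the relay draw conditionally on it. Use an arbitrary default if a condition has probability zero.

The conditional entropy per symbol of a relay draw, given the entire past, is $\rho_{\cA_l}$ or $\sigma_l$ by (\ref{eq:rates}). Its check is shorter, or empty. By Lemma \ref{lem:hash}, each reversal changes the law of its step by a vanishing total variation distance, on average over the past of the original experiment. The number of steps does not depend on $n$, so the two joint laws are asymptotically equal.

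All check values can now be chosen in advance, independently of $W$, and given to every node together with $O$. Finally, let each relay use its decoded values in place of the true ones. Nothing changes before the first decoding error, so the total error probability vanishes. Fixing the common and private randomness and discarding half of the messages gives a deterministic code with small maximal error. Letting $\eta\to0$ completes the proof.
\end{IEEEproof}

Let $R^*$ be the supremum of (\ref{eq:R}) over the protocols that satisfy (\ref{eq:dec}). No covering conditions appear, since the source's check values need not be uniform. In $\Delta$ it suffices to consider unions $\cP$ of check sets, the empty union included.

We call a protocol \emph{pure} if $\cA=\cA_0$, every $X_l$ is a function of $K_l^*$, and every $\hat Y_l$ is constant. Then $\tH=H$ and
\begin{equation}\label{eq:pure}
R=\min_{\cP}\bigl[H(Z_{\cA})-H(Z_{\cA}|Z_{\cP},Y_d)-\rho(\cP)\bigr].
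\end{equation}

\subsection{Multilevel partial decode-and-forward}
Number the relays in the chosen order. In \cite[Theorem 1]{RF} the source has layers $Z_0^k$ for $k\le N+1$, and relay $j$ has layers $Z_j^k$ for $k\le j$. The state of a node is part of its first layer, and its input is a function of its layers. The pdf has the form $\prod_{j,k}p(z_j^k|z_j^{<k},z_{>j}^{\le k})$. The rate is $\sum_kR^k$, where
\begin{equation}\label{eq:RF}
R^k\le\sum_{j=0}^{l-1}I\bigl(Z_j^k;Y_l\big|Z_j^{<k},Z_{>j}^{\le l}\bigr),\qquad1\le k\le l\le N+1 .
\end{equation}
We read that theorem with one pdf for all layers, as its coding scheme requires. Let $\RF$ be the supremum over pdfs and orders.

\begin{corollary}[to Theorem \ref{thm:main}]
$R^*\ge\RF$.
\end{corollary}
\begin{IEEEproof}
Put $h^k=\sum_jH(Z_j^k|Z_j^{<k},Z_{>j}^{\le k})$. By the factorization, $Z_{>j}^{\le k}$ may be replaced here by $Z_{>j}^{\le l}$ for any $l\ge k$. Hence $h^k\ge R^k$, and the $h^k$ sum to the total entropy. Summing (\ref{eq:RF}) over the layers $[k;l]$ gives
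\begin{equation}\label{eq:sum}
\sum_{j<l}H\bigl(Z_j^{[k;l]}\big|Z_j^{<k},Z_{>j}^{\le l},Y_l\bigr)+\sum_{j\ge l}H\bigl(Z_j^{[k;l]}\big|Z_j^{<k},Z_{>j}^{\le l}\bigr)\le\sum_{i=k}^l(h^i-R^i).
\end{equation}
Take the pure protocol with $Z_j^k$ at level $j$ and $\lambda_l=l$. Let $\cC_k$ consist of all layers up to $k$. Set $\cD_l=\cC_l$ and $\rho_{\cC_k}=h^k-R^k+\epsilon$ for $k\in[1;N]$.

If $k$ is the lowest layer that meets $\cS$, the left side of (\ref{eq:dec}) is at most that of (\ref{eq:sum}), and its right side is $\sum_{i=k}^l\rho_{\cC_i}$. So (\ref{eq:dec}) holds. For $\cP=\cC_k$ with $k\in[0;N]$, (\ref{eq:sum}) at the destination gives $H(Z_{\cA}|Z_{\cP},Y_d)\le\sum_{i>k}(h^i-R^i)$. Thus (\ref{eq:pure}) is at least $\sum_iR^i-N\epsilon$.
\end{IEEEproof}

\subsection{Noisy network coding with partial decoding}
The rate of \cite[Theorem 1]{LC} uses pdfs $p(z)\prod_lp(x_l|v_l)p(\hat y_l|u_l,v_l,x_l,y_l)$, where $Z=(X_0,U_{[1;N]},V_{[1;N]})$. Put
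\begin{gather*}
\alpha_l=H(V_l)+H(U_l|V_l,X_l,Y_l),\qquad\beta_l=H(X_l|V_l)+H(\hat Y_l|U_l,V_l,X_l,Y_l),\\
\kappa=H(X_{[1;N]},\hat Y_{[1;N]},Y_d|Z)-\textstyle\sum_l\beta_l\ge0 .
\end{gather*}
By the chain rule, that rate is the minimum over $\cG\subseteq\cF\subseteq[1;N]$ of
\begin{align}
f(\cF,\cG)&=H(U_{\cF},V_{\cF})-\sum_{l\in\cF}\alpha_l+I(Z,X_{[1;N]};\hat Y_{\cG},Y_d|U_{\cF},V_{\cF},X_{\cG})\notag\\
&\qquad-I(\hat Y_{\cG^c};Y_{\cG^c}|Z,X_{[1;N]},\hat Y_{\cG},Y_d)\label{eq:LC1}\\
&=H(U_{\cF},V_{\cF},X_{\cG},\hat Y_{\cG},Y_d)-\sum_{l\in\cF}\alpha_l-\sum_{l\in\cG}\beta_l-\kappa .\label{eq:LC2}
\end{align}
Here $\cF$ and $\cG$ are the relays outside the sets $S$ and $T$ of \cite{LC}. We drop the side conditions on the pdf imposed there, which can only increase the rate. We also omit the auxiliary variables of the destination, since they add no more to the entropy in (\ref{eq:LC2}) than they subtract. Let $\LC$ be the supremum over pdfs.

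\begin{corollary}[to Theorem \ref{thm:main}]
$R^*\ge\LC$.
\end{corollary}
\begin{IEEEproof}
The source generates $X_0$ and the $U_l$ at level $0$, and the $V_l$ at level $1$. Let $\lambda_l=1$, $\cD_l=\{U_l,V_l\}$ and $\rho_{\cD_l}=\alpha_l+\epsilon$. Relay $l$ generates its input $X_l$ at level $1$ and the triple $(\hat Y_l,U_l,V_l)$ at level $0$. The separate quantization in (\ref{eq:pdf}) is constant, so $\tH=H$ and $\rho_{\cA_l}=\beta_l$.

The left side of (\ref{eq:dec}) is at most $\alpha_l$. Let $\cP$ be the union of the $\cD_l$, $l\in\cF$, and the $\cA_l$, $l\in\cG$. Since $Z_{\cA_l}$ determines $Z_{\cD_l}$, the maximum in $\Delta$ is attained with $\cG\subseteq\cF$. For such $\cP$, (\ref{eq:R}) equals (\ref{eq:LC2}) minus $|\cF|\epsilon$.
\end{IEEEproof}

\subsection{Decoding relays assisted by compressing relays}
In \cite[Theorem 2.2]{WX}, after renumbering, the relays $[1;m]$ decode and the others compress. The pdf is $p(x_{[0;m]})\prod_{k>m}p(x_k)p(\hat y_k|x_k,y_k)$. For $l\in[1;m]\cup\{d\}$ split $X_{[0;m]}$ into $X_{<l}$ and $X_{\ge l}$. A rate $r$ is achievable if each such $l$ has a set $\cH$ of compressing relays with
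\begin{equation}\label{eq:WX}
r<I(X_{<l},X_{\cS};\hat Y_{\cH\setminus\cS},Y_l|X_{\cH\setminus\cS},X_{\ge l})-I(Y_{\cS};\hat Y_{\cS}|X_{[0;m]},X_{\cH},Y_l,\hat Y_{\cH\setminus\cS})
\end{equation}
for all $\cS\subseteq\cH$. Let $\WX$ be the supremum of these rates.

\begin{corollary}[to Theorem \ref{thm:main}]
$R^*\ge\WX$.
\end{corollary}
\begin{IEEEproof}
Let $\cA=\cA_0$ consist of $X_j$ at level $j$ for $j\in[0;m]$. For $l\le m$ put $\lambda_l=l$ and $\cD_l=\cA$. The other relays decode nothing and use the given $X_k$ and $\hat Y_k$. The only check set is $\cA$, with rate $H(X_{[0;m]})-r$. Fix a decoder $l$ and put
\[
a(\Gamma)=H(X_{\ge l},Y_l,J_\Gamma)-\sigma(\Gamma),\qquad b(\Gamma)=H(X_{[0;m]},Y_l,J_\Gamma)-\sigma(\Gamma).
\]
The right side of (\ref{eq:WX}) equals $H(X_{<l}|X_{\ge l})+a(\cH\setminus\cS)-b(\cH)$. If $\Gamma$ minimizes $a$, submodularity gives
\[
a(\Gamma\cap\cH)-b(\cH)\le a(\Gamma)-b(\Gamma\cup\cH)\le\min a-\min b=-\tH(X_{<l}|X_{\ge l},Y_l).
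\]
Hence $H(X_{\ge l})+\tH(X_{<l}|X_{\ge l},Y_l)<\rho_{\cA}$, and in particular $\rho_{\cA}>0$. For a relay this implies (\ref{eq:dec}), whose terms are nonnegative and telescope when $\cS=\cA$. For $l=d$ it gives $\Delta=0$, so that $R=r$.
\end{IEEEproof}

We note for later use that the case $m=0$ gives at most $\LC$. Indeed, moving the inputs of the relays outside $\cH$ into $Q$ cannot decrease (\ref{eq:WX}), and yields (\ref{eq:LC1}) with constant $U_l$ and $V_l$.

\section{A mixed protocol for two relays}\label{sec:two}
In the mixed protocol of \cite{RF}, one relay decodes the quantization of the other. Theorem \ref{thm:main} allows the two relays to go on and forward it coherently. The following network requires this.

The source always transmits, with $X_0\in\mathbb{Z}_q$. When relay $1$ listens, it observes a uniform noise $E\in\mathbb{Z}_q$. When it transmits, it sends a pair $(X_1',X_1'')$ with $X_1''\in\mathbb{Z}_q$. A listening relay $2$ observes $X_1'$ through an arbitrary channel with independent noise and capacity at least $\log q$. A transmitting relay $2$ sends $X_2\in\mathbb{Z}_q$. The destination receives $Y'=X_0+E$ and a second symbol $Y''$. This symbol equals $X_2$ if both relays transmit and $X_1''=X_2$, and is an erasure otherwise.

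\begin{theorem}
For this network $R^*\ge\frac13\log q$, whereas $\RF$, $\LC$ and $\WX$ are smaller than $1.6$ for every $q$.
\end{theorem}
\begin{IEEEproof}
Let $Q$ select the phases $0,1,2$ with probabilities $p_0<p_1=p_2$. In phase $0$, $X_0$ is uniform and relay $1$ records $Z_0=E$. In phase $1$, relay $1$ sends a capacity-achieving $X_1'=Z_1$ to relay $2$. In phase $2$, both relays send the same uniform $Z_2$. Each variable is constant outside its phase.

Take $\cA_0=\{X_0\}$ at level $0$, and $\cA_1=\cD_2=\{Z_0,Z_1,Z_2\}$ with $Z_j$ at level $j$. Let $\lambda_l=l$, and let all other sets and quantizations be void. The only check has rate $H(Z_1)+H(Z_2)$. The left side of (\ref{eq:dec}) is at most $p_0\log q+H(Z_1|Y_2)+H(Z_2)$, which is smaller. In $\Delta$, the set $\cA_1$ gives $0$ and the empty set gives $(p_0-p_2)\log q<0$. Hence $R=p_0\log q$, and $p_0$ may approach $1/3$.

For the upper bounds, note that $Y'$ is independent of all inputs, and that $(Y_1,Y_2,Y'')$ depends only on the relay inputs and the noise. With the factorization of the pdf, (\ref{eq:RF}) for $l=k$ gives $R^k=0$ for $k=1,2,3$.

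In (\ref{eq:LC1}) take $\cF=\{1,2\}$ and $\cG=\emptyset$. Given $V_{\cF}$, the pair $(X_l,Y_l)$ is independent of $U_l$. Thus $\alpha_l\ge H(V_l)+H(U_l|V_{\cF})$, and $f\le H(Y''|U_{\cF},V_{\cF})$. Under this conditioning the relay inputs are independent. Let $a_x$ and $b_x$ be the probabilities that they send $X_1''=x$ and $X_2=x$. Since $-t\log t\le(\log e)/e$,
\[
-\sum_xa_xb_x\log(a_xb_x)=-\sum_xb_xa_x\log a_x-\sum_xa_xb_x\log b_x\le\frac{2\log e}{e}.
\]
The erasure adds at most $(\log e)/e$, so $\LC\le3(\log e)/e<1.6$. Finally, if $m\ge1$, the right side of (\ref{eq:WX}) vanishes for the first decoding relay and $\cS=\emptyset$. The case $m=0$ gives at most $\LC$.
\end{IEEEproof}

If the link between the relays is noise-free, plain forwarding also attains $\frac13\log q$. The example serves to separate the general formulas. We next turn to a class for which $R^*$ is optimal.

\section{Tree networks with random schedules}\label{sec:tree}
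\subsection{Capacity}\label{sec:cap}
Arrange the relays in a tree rooted at the source, which always transmits. Let $\cT_l$ consist of relay $l$ and its descendants. A link $e_l$ leads to relay $l$ from its parent, and a link $d_k$, possibly useless, leads from each node $k\in[0;N]$ to the destination. A transmitting node chooses one symbol $U_e$ for each outgoing link.

Write $M=M_{[1;N]}$. Given all inputs, the link outputs are independent with laws $p_e(y|u,m)$. An output is constant if the sender listens or the receiving relay transmits. Otherwise its dependence on $m$ may model interference between any nodes. Relay $l$ observes the output of $e_l$. We make two assumptions.
\begin{itemize}
\item[(A1)] The destination observes $M$ and the outputs of all links $d_k$.
\item[(A2)] Each link has one input pdf that attains the capacity $c_e(m)$ of $p_e(\cdot|\cdot,m)$ for all $m$. Under this pdf, the posterior of $U_e$ given an output is the same for all $m$ that can produce the output.
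\end{itemize}
For example, (A2) holds for packet links whose erasure probability is any function of the set of transmitting relays.

For a joint pdf of $(Q,M)$ put
\[
\bar c(e)=\mathbb{E}\,c_e(M),\qquad s_l=\bar c(e_l)-H(M_{\cT_l}|Q).
\]
The number $s_l$ is what remains of link $e_l$ after it has carried the schedule of the subtree.

\begin{theorem}\label{thm:tree}
Under (A1) and (A2),
\begin{equation}\label{eq:cap}
C=R^*=\max\ \min_{\cK}\Bigl[H(M|Q)+\sum_{l\in\cK}s_l+\sum_{k\in[0;N]\setminus\cT_{\cK}}\bar c(d_k)\Bigr].
\end{equation}
The maximum is over the pdfs of $(Q,M)$ with $s_l\ge0$ for all relays, and $2^N+N$ values of $Q$ suffice. The minimum is over the sets $\cK$ of relays with pairwise disjoint subtrees, the empty set included, and $\cT_{\cK}$ is the union of these subtrees.
\end{theorem}

\begin{IEEEproof}
The bound on $Q$ follows from the support lemma \cite{EK}, applied to the pdf of $M$ and the $N+1$ entropies.

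\emph{Achievability.} We use a pure protocol whose variables are the states and the link inputs. The $U_e$ have the pdfs of (A2) and are independent of each other and of $(Q,M)$. With $h_e=H(U_e)$, (A2) gives $H(U_e|Y_e)=h_e-\bar c(e)$. The level of a relay is its depth, and the level of a variable is the depth of the node that uses it.

Let $\cE_l$ consist of $e_l$ and all links that leave a node of $\cT_l$. Relay $l$ decodes $M_{\cT_l}$ and $U_{\cE_l}$. The sets $\cD_l$ are nested or disjoint exactly as the subtrees are. Put $a_l=\sum_{e\in\cE_l}h_e-s_l$, and take the check sets $\cD_l$ with rates
\[
\rho_{\cD_l}=a_l-\sum_ka_k+\epsilon=H(M_{\cT_l}|Q)+\bigl(h_{e_l}-\bar c(e_l)\bigr)+h_{d_l}+\sum_ks_k+\epsilon>0,
\]
where $k$ runs over the children of $l$. Then $\rho(\cD_l)=a_l+|\cT_l|\epsilon$.

Given a nonempty $\cS\subseteq\cD_l$, let $\cD_k$, $k\in\cK$, be the maximal check sets in $\cD_l\setminus\cS$. The right side of (\ref{eq:dec}) is at least $a_l-\sum_{k\in\cK}a_k+\epsilon$. On the left side, the states contribute at most $H(M_{\cT_l}|Q)$ by the chain rule, and $U_{e_l}$ contributes at most $h_{e_l}-\bar c(e_l)$. The inputs in $\cE_k$, $k\in\cK$, contribute nothing, and every other input contributes at most $h_e$. The total is at most $a_l-\sum_{k\in\cK}(a_k+s_k)$. Since $s_k\ge0$, (\ref{eq:dec}) holds.

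For $\cP=\bigcup_{l\in\cK}\cD_l$, (A1) gives
\[
H(Z_{\cA}|Z_{\cP},Y_d,Q)\le\sum_{e\notin\bigcup_{l\in\cK}\cE_l}h_e-\sum_{k\notin\cT_{\cK}}\bar c(d_k).
\]
Inserting this into (\ref{eq:pure}) yields the bracket in (\ref{eq:cap}), up to $N\epsilon$.

\emph{Converse.} We first make the links deterministic, following the idea of network equivalence \cite{KEM}. The strong functional representation lemma \cite{SFRL} states that for any $(U,Y,M)$ there is an $\Omega$, independent of $(U,M)$, such that $Y$ is a function of $(U,M,\Omega)$ and
\[
H(Y|M,\Omega)\le I+\log(I+1)+4,\qquad I=I(U;Y|M).
\]
Run $\nu$ independent copies of a code of length $n$. From now on a subscript $i$ denotes time and covers all copies. Apply the lemma to every link and time, with auxiliary variables independent of each other and of the messages. By induction over time, this preserves the law of the code. Let $\Omega$ collect these variables.

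Pick a time $i$ and a copy uniformly, and let $M$ be the state vector there. Let $Q$ consist of these two indices, $\Omega$, the past states $M^{i-1}$, and the states at time $i$ of the earlier copies. With $o(1)\to0$ as $\nu\to\infty$, the lemma and the chain rule give
\begin{gather*}
\sum_iH(Y_{e,i}|M_i,\Omega)\le n\nu\bigl(\bar c(e)+o(1)\bigr),\qquad H(M^n|\Omega)=n\nu H(M|Q),\\
\sum_iH(M_{\cT_l,i}|M^{i-1},\Omega)\ge n\nu H(M_{\cT_l}|Q).
\end{gather*}

The only link into $\cT_l$ is $e_l$. By induction down the subtree, all inputs of $\cT_l$ at time $i$ are functions of $(Y_l^{i-1},M^{i-1},\Omega)$. Therefore
\[
H(M^n,Y_l^n|\Omega)\le\sum_i\bigl[H(M_i|M_{\cT_l,i},M^{i-1},\Omega)+H(Y_{l,i}|M_i,\Omega)\bigr].
\]
Subtracting $H(M^n|\Omega)$ gives an inequality of dependence balance type \cite{HW}:
\begin{equation}\label{eq:bal}
0\le H(Y_l^n|M^n,\Omega)\le n\nu\bigl(s_l+o(1)\bigr).
\end{equation}
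The outputs of the links $d_k$, $k\in\cT_l$, are functions of $(Y_l^n,M^n,\Omega)$. Hence, for every $\cK$,
\[
H(Y_d^n|\Omega)\le H(M^n|\Omega)+\sum_{l\in\cK}H(Y_l^n|M^n,\Omega)+\sum_{k\notin\cT_{\cK}}H(Y_{d_k}^n|M^n,\Omega).
\]
As $\Omega$ is independent of the messages, the left side is at least $\nu I_n$, where $I_n$ is the mutual information between message and destination output in one copy. So $I_n/n$ is at most the bracket in (\ref{eq:cap}) plus $o(1)$. Reduce the alphabet of $Q$ and let $\nu\to\infty$ along a convergent subsequence of pdfs. The limit has $s_l\ge0$ by (\ref{eq:bal}). Fano's inequality completes the proof.
\end{IEEEproof}

\subsection{Interfering branches}
The earlier rates do not attain (\ref{eq:cap}) in general. Consider $N/2$ branches $0\to a\to b\to d$, grouped in $N/4$ pairs, with a destination that senses all states. Each link delivers either its packet or an erasure:
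\begin{itemize}
\item $0\to a$ has $3q$ possible packets and delivers when $a$ listens;
\item $a\to b$ has $7q^2$ possible packets and delivers when $a$ transmits, $b$ listens, and the $a$-relay of the paired branch is silent;
\item $b\to d$ has $q$ possible packets and delivers when $b$ transmits.
\end{itemize}
The other links to the destination are useless.

\begin{theorem}
For this network with $N\ge8$ and $q\ge2^{27}$,
\[
C=R^*>\max\{\RF,\LC,\WX\}+N/16 .
\]
\end{theorem}
\begin{IEEEproof}
Let the pairs be independent. In each pair let the states of the two $a$-relays be uniform on $\{LL,LT,TL\}$, and give each $b$-relay the state opposite to that of its parent. Every subtree then has entropy $\log3-\frac23<0.92$, which is less than both $\frac23\log3$ and $\frac13\log7$. Hence $s_l\ge\frac23\log q$ for all relays, and $\bar c(d_b)=\frac23\log q$. Theorem \ref{thm:tree} gives
\begin{equation}\label{eq:low}
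C\ge\tfrac N4\bigl(\tfrac43\log q+\log3\bigr).
\end{equation}

To bound $\LC$, put $\cG=\cF$ in (\ref{eq:LC2}). The entropy there is at most
\[
H(X_{\cF},Y_{\cF},Y_d)+\sum_{l\in\cF}\bigl[\alpha_l+\beta_l-H(X_l)\bigr].
\]
The outputs of the links that start in $\cF$ are determined by $(X_{\cF},M)$. Every other link has $H(Y_e|M)\le\bar c(e)$. Therefore
\begin{equation}\label{eq:cut}
f(\cF,\cF)\le H(M)-\sum_{l\in\cF}H(M_l)+\sum_{e\text{ entering }\cF\cup\{d\}}\bar c(e).
\end{equation}
Let $x=\log(3q^2)$, $y=\log(7q^2)$ and $w=y/(x+2y)\ge1/3$. By the inequality between the harmonic and arithmetic means,
\[
v:=wx=(1-2w)y\le\tfrac19(2x+y)=\tfrac23\log q+\tfrac19\log63 .
\]
Average (\ref{eq:cut}) over three sets $\cF$: all relays, the $b$-relays, and the empty set, with weights $w$, $1-2w$ and $w$. Bound $H(M)$ by the sum of the entropies of the branches.

Consider one branch and let $u=\Pr\{M_a=M_b\}$. Its entropy terms add up to $wH(M_b|M_a)+(1-w)H(M_a|M_b)$, which is at most the binary entropy $h(u)$. Its link terms add up to at most $v$ if $M_a\ne M_b$, and to at most $v-\frac13\log q$ otherwise. The branch thus contributes at most
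\[
v+\max_u\bigl[h(u)-\tfrac u3\log q\bigr]=v+\log(1+q^{-1/3}).
\]
Since $\frac29\log63+2\log(1+2^{-9})<1.334$,
\begin{equation}\label{eq:up}
\LC\le\tfrac N4\bigl(\tfrac43\log q+1.334\bigr).
\end{equation}

In (\ref{eq:RF}), $R^{N+1}=0$ because $Y_d$ is a function of the relay inputs. The other layers sum to at most $H(Y_N)\le\log(7q^2+1)$. The same number bounds (\ref{eq:WX}) at any decoding relay, as $\cS=\cH$ shows. For $N\ge8$ it lies below the right side of (\ref{eq:up}), which also covers the case $m=0$. The claim follows from (\ref{eq:low}), since $\log3-1.334>1/4$.
\end{IEEEproof}

For comparison, the states of $N$ relays carry at most $N$ bits. The schedule in (\ref{eq:low}) correlates each relay with its child, and also correlates branches which decode different data. The loss in (\ref{eq:cut}) arises because \cite{LC} charges for the first kind of correlation as well as for the second.

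\section{Summary and outlook}
We gave a partial decode-and-forward protocol for half-duplex networks whose rate is never below those of \cite{RF}, \cite{LC} and \cite{WX}, and can exceed all three by an unbounded factor. It attains the capacity of tree networks under (A1) and (A2). We have no cardinality bounds for the auxiliary variables of Theorem \ref{thm:main}. The converse needs both a single link into each subtree and a destination that senses all states, and we do not know the capacity when either condition is removed.

\end{document}
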